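# Recovering $\mathcal U$-Hessians and Second-order Proximal-tracks of a Convex Function from Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

Let $f$ be a finite convex function on $\mathbb R^n$ with a unique minimizer, at which $0$ lies in the relative interior of the subdifferential. We run the proximal point method with additive noise and let its constant stepsize tend to zero. For any one nondegenerate Gaussian noise, we prove that the rescaled stationary iterates have a centered Gaussian limit with support $\mathcal U$ if and only if $f$ has a positive definite $\mathcal U$-Hessian and, up to an error $o(|u|^2)$, a proximal-track. No second-order regularity of $f$ is assumed. The same two conditions are necessary for such a limit with stepsizes $k^{-\alpha}$, $0<\alpha<1$. They also characterize when the Gibbs measures of $f$ have such a limit.

*Keywords:* $\mathcal U$-Lagrangian, proximal point, stochastic approximation, converse central limit theorem

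*Mathematics Subject Classification:* Primary: 49J52, 62L20; Secondary: 90C25, 60F05

## 1. Introduction and motivation

In [14], R. Mifflin and C. Sagastizábal studied two objects attached to a nonsmooth minimizer $\bar x$ of a function $f$. Both are obtained by minimizing $f-\langle g,\cdot\rangle$ over the subspace $\mathcal V$ parallel to $\partial f(\bar x)$, with the orthogonal component $u\in\mathcal U$ held fixed.

- A *$\mathcal U$-Hessian* is a Hessian in $u$ of the optimal value, for one subgradient $g$. It determines a second-order epi-derivative of $f$.
- A *proximal-track* is a minimizer $v(u)$ shared by all $g\in\operatorname{ri}\partial f(\bar x)$. Its graph contains the proximal points of $f$ near $\bar x$.

For the second conclusion, subgradients near $0$ suffice [14, Remark 3.7]. A proximal iteration with noisy data, however, keeps producing subgradients throughout $\partial f(\bar x)$, however small its stepsize. This suggests a question in the reverse direction:

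> *Can the existence of a $\mathcal U$-Hessian and of a proximal-track be deduced from the distribution of noisy proximal points?*

Much is known about passing from structure to distribution. Asymptotic normality of stochastic approximation at a smooth minimizer is classical [6], [16], and proximal versions are given in [1], [18]. Invariant laws for small constant stepsizes, with constraints, are studied in [15].

For nonsmooth problems, the closest work is that of Davis, Drusvyatskiy and Jiang [4], following [5]. They prove asymptotic normality of averaged iterates, allowing nonconvexity and constraints. They assume a smooth active manifold (a relative of fast tracks [13] and partial smoothness [12]), together with conditions linking subgradients on and off the manifold. Non-Gaussian limits appear in [19], for contractive mean fields that are only directionally differentiable. For Gibbs measures, limit laws are derived from a given local model of $f$ in [8], [2], [9]. We know of no earlier result that deduces a track or a manifold from normality.

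Suppose that $f$ is finite and convex, that $\bar x$ is its only minimizer, and that $0\in\operatorname{ri}\partial f(\bar x)$. By a *normal limit* we mean a centered Gaussian limit law with support $\mathcal U$. We prove that the following statements are equivalent:

1. $f$ has a positive definite $\mathcal U$-Hessian, and a proximal-track up to an error $o(|u|^2)$.
2. For one nondegenerate additive Gaussian noise, the stationary proximal iterates $x$ with stepsize $\gamma$ are such that $(x-\bar x)/\sqrt\gamma$ has a normal limit as $\gamma\searrow0$.
3. The same holds for every centered additive noise whose covariance is finite and nondegenerate on $\mathcal U$.
4. The same holds when $x$ has density proportional to $e^{-f/\gamma}$.

The main implication is 2 ⇒ 1. It assumes no growth condition, epi-differentiability or semialgebraicity, so the rescalings of $f$ at $\bar x$ need not converge. For each of their cluster points we construct a function $D\ge0$ on $\mathcal U$, with $D(0)=0$, that measures the failure of a track. We show that the mean drift of the iterates differs from its linear prediction by $\nabla D$, up to an error $O(D\log(1/D))$. Normality makes this difference, weighted by the Gaussian density, divergence free. Osgood's uniqueness criterion then forces $D=0$.

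Section 2 collects definitions and standard probabilistic facts. Subsection 3.1 describes tracks by means of rescaled functions, and Subsection 3.2 proves that they give normal limits. The converse occupies Subsections 3.3 and 3.4. Subsection 3.5 treats Gibbs measures, and Subsection 3.6 gives examples.

## 2. Basic definitions and previous results

We use standard convex analysis as in [17]. The letter $C$ denotes a constant that may change from line to line.

### 2.1. $\mathcal U$-Hessians and tracks

The following assumption holds throughout.

**(A)** *The function $f:\mathbb R^n\to\mathbb R$ is convex, $\bar x$ is its unique minimizer, and $0\in\operatorname{ri}\partial f(\bar x)$.*

We normalize $\bar x=0$ and $f(0)=0$. Put $K:=\partial f(0)$, $\mathcal V:=\operatorname{lin}K$ and $\mathcal U:=\mathcal V^\perp$, and write $x=x_{\mathcal U}\oplus x_{\mathcal V}$. As in [14], both subspaces are taken to be nonzero. We set $m:=\dim\mathcal V$. The support function $\sigma$ of $K$ satisfies, for some $\eta,M>0$,
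$$
\eta|v|\le\sigma(v)\le M|v|,\qquad f(u\oplus v)\ge\sigma(v)\qquad(u\in\mathcal U,\ v\in\mathcal V). \tag{1}
$$

For $g\in\operatorname{ri}K$, the $\mathcal U$-Lagrangian of [11] is
$$
L(u;g):=\min_{v\in\mathcal V}\{f(u\oplus v)-\langle g,v\rangle\},\qquad L(u):=L(u;0).
$$
A symmetric operator $H$ on $\mathcal U$ is the *$\mathcal U$-Hessian* of $f$ if $L(u)=\frac12\langle u,Hu\rangle+o(|u|^2)$.

**Definition 2.1.** A function $v:\mathcal U\to\mathcal V$ is a *second-order proximal-track* if, for each $g\in\operatorname{ri}K$,
$$
f(u\oplus v(u))-\langle g,v(u)\rangle=L(u;g)+o(|u|^2)\qquad\text{as }u\to0. \tag{2}
$$
We say that $f$ has **property (T)** if it has a positive definite $\mathcal U$-Hessian and a second-order proximal-track.

Without its error term, (2) is the track hypothesis of [14, Theorem 3.5 and Remark 3.6]. No continuity is required of $v$.

### 2.2. Proximal points with noise

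A *noise* is a random vector $\xi$ such that $\mathbb E\xi=0$, $\mathbb E|\xi|^2<\infty$, and $\Sigma:=\operatorname{Cov}(\xi_{\mathcal U})$ is positive definite. We write $\zeta:=\xi_{\mathcal V}$.

The noise is *regular* if $|\zeta|$ has a finite exponential moment and $\zeta$ has a positive continuous density $\varphi$ on $\mathcal V$ such that, for every $R>0$,
$$
\int\frac{(\varphi(w-a)-\varphi(w))^2}{\varphi(w)}\,dw\le C_R|a|^2\qquad(|a|\le R). \tag{3}
$$
Every nondegenerate Gaussian noise is regular.

Given stepsizes $\gamma_k>0$ and independent copies $\xi_k$ of $\xi$, also independent of $x_0$, consider
$$
x_k=\operatorname*{argmin}_x\Big\{f(x)-\langle\xi_k,x\rangle+\frac1{2\gamma_k}|x-x_{k-1}|^2\Big\}. \tag{4}
$$
Then $x_k=x_{k-1}+\gamma_k(\xi_k-s_k)$ with $s_k\in\partial f(x_k)$. Consequently
$$
|x_k|^2+2\gamma_k\langle s_k,x_k\rangle+\gamma_k^2|s_k|^2=|x_{k-1}+\gamma_k\xi_k|^2,\qquad \langle s_k,x_k\rangle\ge f(x_k)\ge0. \tag{5}
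$$

The following notion lets us treat several versions of (4) together. A *nearly stationary family* assigns to each small $\gamma>0$ random vectors $x,x_+,s,\varepsilon$ and a random scalar $\lambda$ with
$$
x_+=x+\lambda\gamma(\xi-s)+\gamma\varepsilon,\qquad s\in\partial f(x_+). \tag{6}
$$
Here $\xi$ is a copy of the noise, independent of $(x,\lambda)$. We require that, as $\gamma\searrow0$:

- **(a)** $\mathbb E\big[\langle s,x_+\rangle/\gamma+|s|^2\big]=O(1)$;
- **(b)** the total variation distance between the laws of $x$ and $x_+$ is $o(\gamma)$;
- **(c)** $\|\lambda-1\|_\infty\to0$ and $\mathbb E|\varepsilon|=o(\sqrt\gamma)$.

The family *has a normal limit* if $x_+/\sqrt\gamma$ converges in law to $N(0,\Gamma)$ for some positive definite operator $\Gamma$ on $\mathcal U$.

**Lemma 2.2.**

(i) *For $\gamma_k\equiv\gamma$, the chain (4) has an invariant probability law. For any choice of such laws, one stationary step of (4) defines a nearly stationary family.*

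(ii) *Let $\gamma_k=\gamma_1k^{-\alpha}$ with $0<\alpha<1$. If $x_k/\sqrt{\gamma_k}$ has a normal limit, then so does some nearly stationary family.*

**Proof.** (i) Put $h_k:=2\langle s_k,x_k\rangle/\gamma+|s_k|^2$. Summing (5) gives
$$
\mathbb E\Big[\frac1N\sum_{k=1}^Nh_k\,\Big|\,x_0\Big]\le\frac{|x_0|^2}{N\gamma^2}+\mathbb E|\xi|^2 .
$$
The level sets of $f$ are bounded and the proximal mapping is continuous, so the Krylov–Bogolyubov argument provides an invariant law.

Under any invariant law and for any $R>0$, the same inequality yields
$$
\mathbb E\min\{h_1,R\}\le\mathbb E\min\big\{R,\ |x_0|^2/(N\gamma^2)+\mathbb E|\xi|^2\big\}.
$$
Letting $N\to\infty$ and then $R\to\infty$ proves (a). Conditions (b) and (c) hold with $\lambda=1$ and $\varepsilon=0$.

(ii) Let $j$ be the first index with $\gamma_j\le\gamma$, and let $N:=\lceil j^{(1+\alpha)/2}\rceil$. Then $N/j\to0$ and $N\gamma\to\infty$. Hence the event $\{|x_j|^2\le N\gamma^2\}$ has probability tending to $1$.

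Condition on this event and draw $k$ independently and uniformly from $\{j+1,\dots,j+N\}$. Take $x=x_{k-1}$, $x_+=x_k$, $\lambda=\gamma_k/\gamma$ and $\varepsilon=0$. Summing (5) over these indices gives (a). The distance in (b) is at most $1/N$, and (c) is clear. Neither the conditioning nor the mixing changes the limit law. □

### 2.3. Some facts on Markov chains

We use Harris' theorem in the following form [7, Theorems 1.2 and 1.3]. Suppose that a Markov kernel $T$ and a function $\Phi\ge0$ satisfy $T\Phi\le\theta_0\Phi+B_0$ with $\theta_0<1$. Suppose also that, for some $R>2B_0/(1-\theta_0)$, the measures $T(w,\cdot)$ with $\Phi(w)\le R$ have a common minorant of mass $\beta_0>0$. Then $T$ has a unique invariant probability $\pi$, and
$$
\int\Phi\,d\pi\le C,\qquad\|T^N(w,\cdot)-\pi\|_{TV}\le C(1+\Phi(w))\theta^N, \tag{7}
$$
where $C$ and $\theta\in(0,1)$ depend only on $\theta_0,B_0,R,\beta_0$.

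Fix $B\geq 0$. Call a continuous map $g:\mathcal V\to\mathcal V$ *admissible* if
$$
|g(w)|\le M\quad\text{and}\quad\langle g(w),w\rangle\ge\eta|w|-B\qquad\text{for all }w.
$$
Let $T_g$ be the kernel of the chain $w\mapsto w-g(w)+\zeta$. Finally, set
$$
\omega(t):=t\log(e+1/t),\qquad\omega(0):=0 .
$$
This function is concave and increasing. It satisfies $\omega(t)\ge t$ and $\int_0^1dt/\omega(t)=\infty$.

**Lemma 2.3.** *Let the noise be regular, and let $g,g'$ be admissible. The following hold, with constants independent of $g$ and $g'$.*

(i) *$T_g$ has a unique invariant probability $\pi_g$. It has a positive density, also written $\pi_g$, and an exponential moment. Moreover,*
$$
\int g\,d\pi_g=0,\qquad\int\langle g(w),w\rangle\,d\pi_g\le\epsilon_0:=\tfrac12\big(M^2+\mathbb E|\zeta|^2\big).
$$

(ii) *For $|a|\le R$ and Borel $h$, we have $\int|h(w+a)|\,d\pi_g\le C_R\|h\|_{L^2(\pi_g)}$.*

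(iii) *If $\delta:=\int|g-g'|^2d\pi_g$, then $\int(\sqrt{\pi_g}-\sqrt{\pi_{g'}})^2dw\le C\omega(\delta)$.*

**Proof.** (i) Put $t:=\zeta-g(w)$ and $X:=|w+t|-|w|$. Then
$$
|X|\le|\zeta|+M,\qquad X\le\frac{\langle w,t\rangle}{|w|}+\frac{|t|^2}{2|w|}.
$$
Thus $\mathbb EX\le-\eta/2$ for $w$ outside a fixed ball. For a fixed small $\kappa>0$, Taylor's formula gives $\mathbb Ee^{\kappa X}\le1-\kappa\eta/4$ for these $w$. This is the drift condition for $\Phi(w)=e^{\kappa|w|}$. Minorization on balls follows from the positivity and continuity of $\varphi$.

So (7) holds uniformly in $g$. The law $\pi_g$ is a mixture of translates of $\varphi$, and therefore has a positive density. The two displayed relations follow by equating first and second moments before and after one step.

(ii) For a translate of $\varphi$, this follows from (3) and the Cauchy–Schwarz inequality. Jensen's inequality extends it to mixtures.

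(iii) We combine a finite-horizon entropy bound with mixing, as is done for Langevin algorithms in [3]. Start both chains from $\pi_g$. Relative entropy is at most the $\chi^2$-divergence. By (3) and the chain rule, the relative entropy of the $N$-step path law of $T_g$ with respect to that of $T_{g'}$ is therefore at most $CN\delta$.

Hence the squared Hellinger distance from $\pi_g$ to $\pi_gT_{g'}^N$ is at most $CN\delta$. By (7), the squared Hellinger distance from $\pi_gT_{g'}^N$ to $\pi_{g'}$ is at most $C\theta^N$. Take $N=\lceil\log(e+1/\delta)/\log(1/\theta)\rceil$, or let $N\to\infty$ if $\delta=0$. □

## 3. Main results

The noisy iterates move on the scale $\sqrt\gamma$ in $\mathcal U$ and on the scale $\gamma$ in $\mathcal V$. We first examine $f$ on these scales. The construction is related to parabolic subderivatives [17, Chapter 13], but we only use limits along subsequences.

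### 3.1. Parabolic limits detect tracks

Consider the condition
$$
L(u)=O(|u|^2)\qquad\text{as }u\to0. \tag{Q}
$$
By (1), it implies that the minimizers defining $L(u)$ are $O(|u|^2)$. Since $f$ is locally Lipschitz, it follows that
$$
f(u\oplus v)\le C_0(|u|^2+|v|)\qquad\text{near }0. \tag{8}
$$
Under (Q), the convex functions
$$
F_\gamma(y,z):=\gamma^{-1}f(\sqrt\gamma\,y\oplus\gamma z),\qquad(y,z)\in\mathcal U\times\mathcal V,
$$
are therefore locally bounded as $\gamma\searrow0$. Every sequence $\gamma\to0$ has a subsequence along which they converge locally uniformly. We call any such limit $F$ a *parabolic limit*. It is convex and satisfies
$$
\sigma(z)\le F(y,z)\le C_0(|y|^2+|z|),\qquad F(y,z+z')\le F(y,z)+\sigma(z'). \tag{9}
$$
The last inequality follows from the outer semicontinuity of $\partial f$ at $0$. In particular, $F(0,\cdot)=\sigma$, and all subgradients of $F(y,\cdot)$ lie in $K$.

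Put $\ell(y):=\min_zF(y,z)$. By (1) and (8), $L(\sqrt\gamma y)/\gamma\to\ell(y)$ locally uniformly along the same subsequence. Thus $H$ is the $\mathcal U$-Hessian exactly when $\ell(y)=\frac12\langle y,Hy\rangle$ for every parabolic limit.

Replacing $\gamma$ by $\gamma/t^2$ shows that
$$
F^t(y,z):=t^2F(y/t,z/t^2)\qquad(t>0) \tag{10}
$$
is again a parabolic limit. Its minimum in $z$ is $t^2\ell(y/t)$.

If $z^*$ minimizes $F(y,\cdot)$, then (9) gives
$$
F(y,z^*+z)\le\ell(y)+\sigma(z)\qquad(z\in\mathcal V). \tag{11}
$$
We call the slice $F(y,\cdot)$ *conical* if equality holds for all $z$. The minimizer $z^*$ is then unique.

**Lemma 3.1.** *Assume (Q). If $f$ has a second-order proximal-track, then all slices of all parabolic limits are conical. Conversely, such a track exists if $F(y,\cdot)$ is conical for every parabolic limit $F$ and every unit vector $y$.*

**Proof.** Let $v$ be a track, let $F_\gamma\to F$, and fix $y\neq0$. By (1), (Q), and (2) with $g=0$, the points $v(\sqrt\gamma y)/\gamma$ are bounded. If $z^*$ is a cluster point, then (2) gives
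$$
F(y,z^*+z)\ge F(y,z^*)+\langle g,z\rangle\qquad(z\in\mathcal V,\ g\in\operatorname{ri}K).
$$
Taking the supremum over $g$ proves equality in (11).

For the converse, let $v(u)$ minimize $f(u\oplus\cdot)$. Suppose that (2) fails for some $g\in\operatorname{ri}K$, with an error of at least $\delta|u_j|^2$ along a sequence $u_j\to0$, where $\delta>0$. Put $\gamma_j:=|u_j|^2$ and $y_j:=u_j/|u_j|$. Let $z_j'$ minimize $F_{\gamma_j}(y_j,\cdot)-\langle g,\cdot\rangle$. These points are bounded, because $\sigma-\langle g,\cdot\rangle$ is coercive.

Along a subsequence, $F_{\gamma_j}\to F$, $y_j\to y$, $z_j'\to z'$, and $v(u_j)/\gamma_j$ tends to a minimizer $z^*$ of $F(y,\cdot)$. In the limit,
$$
F(y,z')\le\ell(y)+\langle g,z'-z^*\rangle-\delta .
$$
So this slice is not conical. □

Condition (Q) will not have to be assumed, because normality implies it.

**Lemma 3.2.** *Suppose that random vectors $x^\gamma$ satisfy $\mathbb Ef(x^\gamma)=O(\gamma)$ and that $x^\gamma/\sqrt\gamma$ has a normal limit as $\gamma\searrow0$. Then (Q) holds.*

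**Proof.** Choose finitely many open balls in $\mathcal U$ such that, whenever one point is taken from each, the convex hull of these points contains the unit ball. For small $\gamma$, the vector $x^\gamma_{\mathcal U}/\sqrt\gamma$ lies in each ball with probability bounded away from $0$.

Since $0\le L(x_{\mathcal U})\le f(x)$, each ball contains a point $y$ with $L(\sqrt\gamma y)\le C\gamma$. By convexity, this bound holds on the unit ball. □

### 3.2. Tracks give normal limits

The next lemma is a stationary instance of the usual averaging argument for two time scales; compare [10].

**Lemma 3.3.** *Assume (Q) and consider a nearly stationary family. Suppose that, along a sequence $\gamma\to0$, we have $F_\gamma\to F$ and $(x_+)_{\mathcal U}/\sqrt\gamma$ converges in law to $\nu$. Then there is a random vector $(Y,Z,P,Q)$, with $Y\sim\nu$ and $Z,P,Q$ integrable, such that:*

(i) *$(P,Q)\in\partial F(Y,Z)$ almost surely;*

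(ii) *$(Y,Z+Q)$ has the same law as $(Y,Z+\zeta)$, where $\zeta$ is independent of $(Y,Z,P,Q)$;*

(iii) *$\mathbb E\langle\nabla\phi(Y),P\rangle=\frac12\mathbb E\operatorname{tr}(\Sigma\nabla^2\phi(Y))$ for all $\phi\in C_c^\infty(\mathcal U)$.*

**Proof.** Write $x=\sqrt\gamma y\oplus\gamma z$, $x_+=\sqrt\gamma y_+\oplus\gamma z_+$ and $s=\sqrt\gamma p\oplus q$. Then $(p,q)\in\partial F_\gamma(y_+,z_+)$, and (6) reads
$$
y_++\lambda\gamma p=y+\lambda\sqrt\gamma\,\xi_{\mathcal U}+\sqrt\gamma\,\varepsilon_{\mathcal U},\qquad z_++\lambda q=z+\lambda\zeta+\varepsilon_{\mathcal V}. \tag{12}
$$
The variable $J:=\langle s,x_+\rangle/\gamma=\langle p,y_+\rangle+\langle q,z_+\rangle$ is bounded in $L^1$. It satisfies $J\ge F_\gamma(y_+,z_+)\ge\eta|z_+|$.

By the subgradient inequality and (8), there is $\delta>0$ such that
$$
\langle p,y'\rangle\le F_\gamma(y',0)+J\le C_0|y'|^2+J\qquad(|y'|\le\delta/\sqrt\gamma).
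$$
Optimizing over $y'$ gives $|p|\le C(\sqrt J+\sqrt\gamma J)$. Hence $p$ is uniformly integrable along the sequence, and $(y_+,z_+,p,q)$ is tight.

Let $(Y,Z,P,Q)$ be a limit in law along a subsequence. Fatou's lemma gives integrability, and the locally uniform convergence of $F_\gamma$ gives (i). By (b), $(y,z)$ also converges in law to $(Y,Z)$. Since $y_+-y\to0$ in probability, the second equation in (12) gives (ii).

For (iii), the first equation in (12), together with (b) and (c), yields
$$
\mathbb E\big[\phi(y_++\lambda\gamma p)-\phi(y_+)\big]=\mathbb E\big[\phi(y+\lambda\sqrt\gamma\,\xi_{\mathcal U})-\phi(y)\big]+o(\gamma).
$$
Divide by $\gamma$. By uniform integrability, the left side tends to $\mathbb E\langle\nabla\phi(Y),P\rangle$. On the right, expand to second order. The linear term has mean zero, and the remainder is at most $C\,\mathbb E[|\xi|^2\min\{1,\sqrt\gamma|\xi|\}]$, which tends to $0$. □

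**Theorem 3.4.** *Suppose that $f$ satisfies (A) and (T), with $\mathcal U$-Hessian $H$. Then, for every noise, every nearly stationary family has the normal limit $N(0,\Gamma)$, where*
$$
H\Gamma+\Gamma H=\Sigma. \tag{13}
$$

**Proof.** Condition (Q) holds. Since $H$ is positive definite and $L$ is convex, $L(\sqrt\gamma y)/\gamma\ge|y|/C$ for $|y|\ge1$ and small $\gamma$. In the notation of the preceding proof, $\mathbb E|y_+|$ and $\mathbb E|z_+|$ are therefore bounded. As $x_+/\sqrt\gamma=y_+\oplus\sqrt\gamma z_+$, it suffices to identify the law $\nu$ in Lemma 3.3. This law has a finite first moment.

By Lemma 3.1, $F(y,z)=\ell(y)+\sigma(z-z^*(y))$, where $\ell(y)=\frac12\langle y,Hy\rangle$ and the unique minimizer $z^*(y)$ is continuous in $y$. Item (i) of Lemma 3.3 then gives
$$
\langle P,h\rangle+\langle Q,z^*(Y+h)-z^*(Y)\rangle\le\ell(Y+h)-\ell(Y)\qquad(h\in\mathcal U).
$$
Item (ii) gives $\mathbb E[Q\mid Y]=0$. Conditioning on $Y$, for a countable dense set of $h$, we obtain $\mathbb E[P\mid Y]=HY$.

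By a cut-off argument, (iii) applies to $\phi(y)=e^{i\langle\vartheta,y\rangle}$. The characteristic function $\hat\nu$ thus satisfies
$$
\langle H\vartheta,\nabla\hat\nu(\vartheta)\rangle=-\tfrac12\langle\vartheta,\Sigma\vartheta\rangle\hat\nu(\vartheta)=-\langle H\vartheta,\Gamma\vartheta\rangle\hat\nu(\vartheta).
$$
So $e^{\langle\vartheta,\Gamma\vartheta\rangle/2}\hat\nu(\vartheta)$ is constant along the curves $t\mapsto e^{-tH}\vartheta$. These tend to $0$, so the constant is $1$. □

### 3.3. Normal limits give $\mathcal U$-Hessians

In this subsection and the next, the noise is regular. For a parabolic limit $F$, define the partial Moreau envelope
$$
G(y,w):=\min_z\big\{F(y,z)+\tfrac12|z-w|^2\big\},\qquad S(w):=G(0,w).
$$
The function $G$ is finite and convex. The map $\nabla_wG(y,\cdot)$ is $1$-Lipschitz with values in $K$, and $\nabla S$ is the projection onto $K$. The functions $G(y,\cdot)$ and $F(y,\cdot)$ have the same minimum and the same minimizers. Also,
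$$
(p,q)\in\partial F(y,z)\ \Longrightarrow\ (p,q)\in\partial G(y,z+q). \tag{14}
$$
From (9) and (11) we obtain
$$
\eta|w|-\tfrac12\eta^2\le S(w)\le G(y,w)\le S(w)+C_0|y|^2,\qquad G(y,z^*+w)\le\ell(y)+S(w). \tag{15}
$$

Convexity gives $\langle\nabla_wG(y,c+w),w\rangle\ge G(y,c+w)-G(y,c)$. Hence the maps $\nabla_wG(y,c+\cdot)$ are admissible, with a common constant $B$ when $(y,c)$ ranges over a bounded set. Let $\pi_y$ be the invariant law associated with $\nabla_wG(y,\cdot)$.

For almost every $y$, the function $G$ is differentiable at $(y,w)$ for almost every $w$. For such $y$, define the *mean drift*
$$
b(y):=\int\nabla_yG(y,w)\,\pi_y(dw).
$$
The integrand is bounded in $w$, by (15) and convexity.

**Lemma 3.5.** *Suppose that, for a regular noise, some nearly stationary family has the normal limit $N(0,\Gamma)$, with density $\rho$ on $\mathcal U$. Then the solution $H$ of (13) is positive definite and is the $\mathcal U$-Hessian of $f$. Moreover, the mean drift of every parabolic limit satisfies*
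$$
\int\langle\nabla\phi(y),Hy-b(y)\rangle\rho(y)\,dy=0\qquad(\phi\in C_c^\infty(\mathcal U)). \tag{16}
$$

**Proof.** Lemma 3.2 gives (Q). Fix a parabolic limit $F$, apply Lemma 3.3, and put $W:=Z+Q$. By (14), $Q=\nabla_wG(Y,W)$. Item (ii) says that, for almost every $y$, the conditional law of $W$ given $Y=y$ is invariant for the chain associated with $\nabla_wG(y,\cdot)$. It therefore equals $\pi_y$.

In particular, $(Y,W)$ has a density, so $P=\nabla_yG(Y,W)$ almost surely. Item (iii) becomes
$$
\mathbb E\langle\nabla\phi(Y),b(Y)\rangle=\tfrac12\mathbb E\operatorname{tr}(\Sigma\nabla^2\phi(Y)),\qquad Y\sim N(0,\Gamma). \tag{17}
$$
Equation (13) has the unique solution $H=\int_0^\infty e^{-t\Gamma}\Sigma e^{-t\Gamma}dt$, which is positive definite. Gaussian integration by parts shows that (17) also holds with $HY$ in place of $b(Y)$. This proves (16).

It remains to identify $\ell$. If $z'$ minimizes $G(y',\cdot)$, then
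$$
\ell(y')\ge G(y,w)+\langle\nabla_yG(y,w),y'-y\rangle+\langle\nabla_wG(y,w),z'-w\rangle .
$$
Integrating against $\pi_y$ and using Lemma 2.3(i), we get
$$
\ell(y')\ge\ell(y)+\langle b(y),y'-y\rangle-\epsilon_0\qquad(y'\in\mathcal U). \tag{18}
$$
Since $0\le\ell\le C_0|\cdot|^2$, this implies $|b(y)|\le C(1+|y|)$, with $C$ independent of $F$.

A cut-off argument now allows $\phi(y)=e^{\langle\vartheta,y\rangle}$ in (17). After shifting the Gaussian, the result is
$$
\mathbb E\langle b(Y+\Gamma\vartheta),\vartheta\rangle=\tfrac12\langle\vartheta,\Sigma\vartheta\rangle .
$$
Apply this identity to the limit $F^t$ of (10), whose mean drift we call $b^t$, with $t\vartheta$ in place of $\vartheta$:
$$
\mathbb E\big\langle t^{-1}b^t(Y+t\Gamma\vartheta),\vartheta\big\rangle=\tfrac12\langle\vartheta,\Sigma\vartheta\rangle=\langle H\Gamma\vartheta,\vartheta\rangle .
$$
By (18), the vector $t^{-1}b^t(Y+t\Gamma\vartheta)$ is an $(\epsilon_0/t^2)$-subgradient of $\ell$ at $\Gamma\vartheta+Y/t$. If $\ell$ is differentiable at $\Gamma\vartheta$, this vector converges almost surely to $\nabla\ell(\Gamma\vartheta)$ as $t\to\infty$ through the integers. Dominated convergence gives
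$$
\langle\nabla\ell(y)-Hy,\Gamma^{-1}y\rangle=0\qquad\text{for almost every }y.
$$
By Fubini's theorem, the locally Lipschitz function $\ell(y)-\frac12\langle y,Hy\rangle$ is constant along almost every curve $t\mapsto e^{-t\Gamma^{-1}}y$. These curves tend to $0$, so the function vanishes identically. As $F$ was arbitrary, $H$ is the $\mathcal U$-Hessian. □

### 3.4. Normal limits give tracks

Equation (16) is a single scalar equation for the vector field $Hy-b(y)$, and this field is not known to be a gradient. The following estimate shows that it is close to one. Define
$$
D(y):=\ell(y)+\int S\,d\pi_0-\min_{c\in\mathcal V}\int G(y,c+w)\,\pi_0(dw). \tag{19}
$$
Both integrals use the fixed law $\pi_0$, which depends only on $K$ and on the noise.

**Lemma 3.6.** *Assume (Q), let the noise be regular, and let $F$ be a parabolic limit with $\ell(y)=\frac12\langle y,Hy\rangle$, where $H$ is positive definite. Then:*

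(i) *$D$ is nonnegative and locally Lipschitz, and $D(0)=0$. If $D(y)=0$, then $F(y,\cdot)$ is conical.*

(ii) *For almost every $y$ with $|y|\le1$,*
$$
|Hy-b(y)-\nabla D(y)|\le C\,\omega(D(y)).
$$

**Proof.** (i) By (15), the minimum in (19) is attained, and the minimizers are uniformly bounded for $|y|\le1$. The minimum is a finite convex function of $y$, so $D$ is locally Lipschitz. At $y=0$ it is attained at $c=0$, because $\int\nabla S\,d\pi_0=0$. Thus $D(0)=0$.

Fix $y$ and a minimizer $z^*$ of $F(y,\cdot)$, and put
$$
d(w):=\ell(y)+S(w)-G(y,z^*+w).
$$
By (15), $d\ge0$. Taking $c=z^*$ in (19) gives
$$
0\le\int d\,d\pi_0\le D(y). \tag{20}
$$
If $D(y)=0$, then $d\equiv0$. The two sides of (11) then have the same Moreau envelope, so they coincide.

(ii) Fix $y$ with $|y|\le1$ at which $b$ is defined and $D$ is differentiable. Abbreviate $D:=D(y)$. All constants below are independent of $y$. The left side of the claimed inequality is bounded on the unit ball, so we may assume that $D$ is smaller than a fixed positive number.

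Since $G$ is convex and $\nabla S$ is $1$-Lipschitz,
$$
0\le d(w+a)\le d(w)+\langle\nabla d(w),a\rangle+\tfrac12|a|^2 .
$$
It follows that
$$
|\nabla d|^2\le2d,\qquad d(w+a)\le2d(w)+|a|^2. \tag{21}
$$
Moreover, (15) gives $d\le\ell(y)+M|z^*|\le C$. Set
$$
p(w):=\nabla_yG(y,z^*+w)-Hy,\qquad q(w):=\nabla_wG(y,z^*+w)=\nabla S(w)-\nabla d(w).
$$
The function $p$ is defined almost everywhere, and we evaluate it only at points of differentiability of $G$.

*Step 1: the optimal translation is close to $z^*$.* Let $c=z^*+a$ attain the minimum in (19). Then $|a|\le C$ and
$$
\int q(w+a)\,d\pi_0=0. \tag{22}
$$
Since $\int\nabla S\,d\pi_0=0$, this can be written as
$$
\int\big(\nabla S(w+a)-\nabla S(w)\big)\,d\pi_0=\int\nabla d(w+a)\,d\pi_0 .
$$
By Lemma 2.3(ii), (20) and (21), the right side has norm at most $C\sqrt D$.

Take the scalar product with $a$, assuming $a\neq0$. The integrand on the left becomes nonnegative. For $|w|\le\eta/2$ it is at least $\min\{1,\eta/(2|a|)\}|a|^2$, because $\nabla S$ is monotone and is the identity on $K$. Hence
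$$
|a|^2\le CD. \tag{23}
$$

*Step 2: $p$ is nearly an affine function of $q$.* For $h\in\mathcal U$, let $z^h$ minimize $F(y+h,\cdot)$. Write the subgradient inequality for $G$ at $(y,z^*+w)$ and evaluate it at $(y+h,z^h+w)$. Together with the last inequality in (15), it gives
$$
\langle p(w),h\rangle+\langle q(w),z^h-z^*\rangle\le\tfrac12\langle h,Hh\rangle+d(w).
$$
The unknown vector $z^h-z^*$ drops out of any convex combination in which $q$ averages to zero. Optimizing over $h$, we find that for convex weights $\alpha_i$ and points $w_i$,
$$
\sum\alpha_iq(w_i)=0\quad\Longrightarrow\quad\Big|\sum\alpha_ip(w_i)\Big|^2\le2\|H\|\sum\alpha_id(w_i). \tag{24}
$$

Fix small balls $B_0,\dots,B_m\subset K$ centered at the vertices of a regular simplex around $0$. We choose them, and a number $\tau>0$, so that any points taken one from each of the concentric doubled balls span a simplex containing $-\tau K$.

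By (20), there are points $w_i\in B_i$ with $d(w_i)\le D/\pi_0(B_i)$. Since $D$ is small, (21) shows that $q(w_i)=w_i-\nabla d(w_i)$ lies in the corresponding doubled ball. Let $\Lambda:\mathcal V\to\mathcal U$ be the affine map with $\Lambda(q(w_i))=p(w_i)$ for $i=0,\dots,m$. Then (24) gives $|\Lambda(0)|^2\le CD$.

For any $w$, write $-\tau q(w)=\sum\alpha_iq(w_i)$ with convex weights. Apply (24) to the points $w,w_0,\dots,w_m$, with weights proportional to $\tau,\alpha_0,\dots,\alpha_m$. We obtain
$$
|\tau p(w)+\Lambda(-\tau q(w))|^2\le C(D+d(w)).
$$
Since $\Lambda(-\tau q)=(1+\tau)\Lambda(0)-\tau\Lambda(q)$, it follows that
$$
|p(w)-\Lambda(q(w))|^2\le C(D+d(w)).
$$
Put $r(w):=p(w+a)-\Lambda(q(w+a))$. By (20), (21), (23) and the boundedness of $d$,
$$
\|r\|_\infty\le C,\qquad\int|r|^2d\pi_0\le CD. \tag{25}
$$

*Step 3: comparison of the two averages.* Let $\pi'$ be the law of $w-c$ when $w\sim\pi_y$. This is the invariant law for the admissible map $q(\cdot+a)$. We have
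$$
\int|q(w+a)-\nabla S(w)|^2d\pi_0\le2|a|^2+2\int|\nabla d|^2d\pi_0\le CD .
$$
By Lemma 2.3(iii), the function $\chi:=\sqrt{\pi'}-\sqrt{\pi_0}$ satisfies $\int\chi^2dw\le C\omega(D)$.

By definition, $b(y)-Hy=\int p(w+a)\,d\pi'$. Next, integrate the subgradient inequality for $G$ against $\pi_0$ and use (22). This shows that $\int\nabla_yG(y,c+w)\,d\pi_0$ is a subgradient at $y$ of the minimum in (19). Hence $-\nabla D(y)=\int p(w+a)\,d\pi_0$.

The function $q(\cdot+a)$ has mean zero under both $\pi'$ and $\pi_0$, so the affine part of $p$ cancels in the difference:
$$
b(y)-Hy+\nabla D(y)=\int r\,(\pi'-\pi_0)\,dw=\int r\,\big(2\sqrt{\pi_0}\,\chi+\chi^2\big)\,dw .
$$
By (25) and the Cauchy–Schwarz inequality, the norm of this vector is at most $C\sqrt{D\,\omega(D)}+C\omega(D)\le C\omega(D)$. □

**Theorem 3.7.** *Suppose that $f$ satisfies (A). If, for one regular noise, some nearly stationary family has a normal limit $N(0,\Gamma)$, then $f$ has property (T). Its $\mathcal U$-Hessian is the solution $H$ of (13).*

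**Proof.** Lemma 3.5 gives the $\mathcal U$-Hessian. Fix a parabolic limit and put $\Theta:=\rho D$. The density $\rho$ is smooth and positive, so Lemma 3.6 gives
$$
\big|\nabla\Theta(y)-\rho(y)(Hy-b(y))\big|\le C\omega(\Theta(y))\qquad\text{for almost every }|y|\le1. \tag{26}
$$
Using radial test functions in (16), we see that the field $\rho(y)(Hy-b(y))$ has zero flux through almost every sphere centered at $0$.

Let $\bar\Theta(t)$ be the mean of $\Theta$ over the sphere of radius $t$. This function is nonnegative and Lipschitz on $[0,1]$, and $\bar\Theta(0)=0$. Its derivative is the mean of the radial derivative of $\Theta$. The zero flux, (26) and Jensen's inequality therefore give
$$
\bar\Theta'(t)\le C\omega(\bar\Theta(t))\qquad\text{for almost every }t\in[0,1].
$$
Since $\int_0^1dt/\omega(t)=\infty$, Osgood's criterion yields $\bar\Theta\equiv0$.

Thus $D$ vanishes on the closed unit ball, and the corresponding slices are conical. This holds for every parabolic limit, so Lemma 3.1 provides a track. □

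Combining Theorems 3.4 and 3.7 with Lemma 2.2 gives the following.

**Corollary 3.8.** *Under (A), the following statements are equivalent.*

(i) *$f$ has property (T).*

(ii) *For one regular noise, the invariant laws of (4) with stepsize $\gamma$, rescaled by $1/\sqrt\gamma$, have a normal limit as $\gamma\searrow0$.*

(iii) *The same holds for every noise and every choice of invariant laws.*

*Furthermore, (i) holds whenever $x_k/\sqrt{\gamma_k}$ has a normal limit for one regular noise and one sequence $\gamma_k=\gamma_1k^{-\alpha}$ with $0<\alpha<1$.*

For decreasing stepsizes we claim only this necessity. We also leave open whether the converse holds for noises that are not regular, or for functions taking the value $+\infty$.

**Remark 3.9.** The equivalence of (i), (ii) and (iii) also holds for the proximal gradient method. Let $f=f_1+f_2$, with both terms finite and convex and with $\nabla f_1$ Lipschitz with constant $\beta$. Replace $f_1$ in (4) by its linearization at $x_{k-1}$, and take $\gamma\beta\le1/2$.

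Put $\Delta(x):=\nabla f_1(x)-\nabla f_1(0)$ and $\tilde x:=x-\gamma\Delta(x)$. One step reads $\tilde x_++\gamma s=\tilde x+\gamma\xi$ with $s\in\partial f(x_+)$. Cocoercivity of $\nabla f_1$ and monotonicity of $\partial f_2$ give $|\Delta(x_+)|^2\le\beta\langle s,x_+\rangle$. Consequently
$$
|\tilde x_+|^2+\gamma\langle s,x_+\rangle+\tfrac12\gamma^2|s|^2\le|\tilde x+\gamma\xi|^2 .
$$
This replaces (5) in the proof of Lemma 2.2(i). Finally, (6) holds with $\lambda=1$ and $\varepsilon=\nabla f_1(x_+)-\nabla f_1(x)$. The bound $|\varepsilon|\le2\beta\gamma|\xi-s|$ gives (c).

### 3.5. Gibbs measures obey the same criterion

Parabolic limits also give a converse to Laplace's method. The argument is shorter, because the density is explicit.

**Theorem 3.10.** *Assume (A), and let $x^\gamma$ have density proportional to $e^{-f/\gamma}$. Then $x^\gamma/\sqrt\gamma$ has a normal limit if and only if $f$ has property (T). The limit is then $N(0,H^{-1})$.*

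**Proof.** Write $x^\gamma=\sqrt\gamma y\oplus\gamma z$. The pair $(y,z)$ has density proportional to $e^{-F_\gamma}$. Put $I:=\int e^{-\sigma(z)}dz$.

Assume (T), and let $F_\gamma\to F$. The limit is positive on the unit sphere, so convexity provides an integrable majorant for $e^{-F_\gamma}$. By Lemma 3.1, $\int e^{-F(y,z)}dz=Ie^{-\langle y,Hy\rangle/2}$. Hence $y\oplus\sqrt\gamma z$ converges in law to $N(0,H^{-1})$.

Conversely, suppose there is a normal limit, and denote its covariance by $H^{-1}$. From $f(x/2)\le f(x)/2$ and a change of variables, $\mathbb Ee^{f(x^\gamma)/(2\gamma)}\le2^n$. Lemma 3.2 then gives (Q), and (1) shows that $(y,z)$ is tight.

If $F_\gamma\to F$, the limit density of $(y,z)$ is therefore proportional to $e^{-F}$. Its $y$-marginal is continuous, by (9). Normalizing at $y=0$, we find
$$
\int e^{-F(y,z)}dz=Ie^{-\langle y,Hy\rangle/2}\qquad(y\in\mathcal U). \tag{27}
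$$
By (11), the left side is at least $Ie^{-\ell(y)}$, with equality only for a conical slice. Thus $\ell(y)\ge\frac12\langle y,Hy\rangle$.

For $0<\tau<1$ we also have $F(y,z)\ge(1-\tau)\ell(y)+\tau\sigma(z)$. With (27), this gives
$$
(1-\tau)\ell(y)\le\tfrac12\langle y,Hy\rangle+m\log(1/\tau).
$$
Apply this inequality to $F^t$ at the point $ty$ and divide by $t^2$. Letting $t\to\infty$ and then $\tau\to0$ gives $\ell(y)\le\frac12\langle y,Hy\rangle$.

So $H$ is the $\mathcal U$-Hessian and all slices are conical. Lemma 3.1 completes the proof. □

### 3.6. All relative interior subgradients matter

For finite max functions, the criterion can be read from the multipliers.

**Corollary 3.11.** *Let $f=\max_{1\le i\le N}f_i$ satisfy (A), where the $f_i$ are convex, of class $C^2$, and active at $0$. Suppose that the gradients $a_i:=\nabla f_i(0)$ are distinct vertices of $K$. Let $A_i$ be the quadratic form $\nabla^2f_i(0)$ restricted to $\mathcal U$. Then (T) holds if and only if $\sum\alpha_iA_i$ is positive definite and is the same for all multipliers $\alpha$, that is, for all convex weights with $\sum\alpha_ia_i=0$.*

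**Proof.** Condition (Q) holds, and the only parabolic limit is
$$
F(y,z)=\max_i\big\{\langle a_i,z\rangle+\tfrac12\langle y,A_iy\rangle\big\}.
$$
As the $a_i$ are distinct vertices, a slice is conical exactly when all $N$ expressions take a common value at some $z^*$. By linear algebra, this means that $\sum\delta_i\langle y,A_iy\rangle=0$ whenever $\sum\delta_i=0$ and $\sum\delta_ia_i=0$.

Since $0\in\operatorname{ri}K$, some multiplier has all entries positive. These vectors $\delta$ are therefore the multiples of differences of multipliers. When the condition holds, the common value is $\ell(y)=\frac12\sum\alpha_i\langle y,A_iy\rangle$. □

**Remark 3.12.** In Definition 2.1, subgradients near $0$ are not enough. Consider
$$
f(u,v)=\max\big\{u^2+\tfrac12|v|,\ \tfrac12u^2+|v|\big\},\qquad K=\{0\}\times[-1,1].
$$
For $|g|<1/2$, the $\mathcal V$-space minimizer is $v=0$ and $L(u;g)=u^2$. Thus the local track condition of [14, Remark 3.7] holds. The line $v=0$ is a smooth active manifold, and it contains the exact proximal points near $0$. For small $\vartheta$, the minimizer of $f-\langle\vartheta,\cdot\rangle$ is $(\vartheta_1/2,0)$, so minimizers of sample averages are asymptotically normal.

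However, $f$ is its own parabolic limit, and its slices with $u\ne0$ are not conical. By Corollary 3.8, the noisy proximal iterates have no normal limit for any regular noise.

**Remark 3.13.** The conclusion of Theorem 3.7 cannot be improved to an exact track or to a $C^2$ track.

The function $u^2+\max\{u^4,|v|\}$ has property (T), with $v(u)=0$. It has no exact proximal-track, because its $\mathcal V$-space minimizer is $u^4\operatorname{sign}g$ for $0<|g|<1$.

Next, let $h(u):=u^2\sin\log|u|$, with $h(0):=0$. Since $h$ is $C^1$ and $|h''|\le\sqrt{10}$ away from $0$, the function $2u^2+|v-h(u)|$ is convex. It has property (T), with $v(u)=h(u)$. Every second-order track equals $h(u)+o(u^2)$, so none is $C^2$. Moreover, $L(u;g)=2u^2-gh(u)$ has no Hessian at $0$ for any $g\ne0$.

## References

[1] H. Asi, J. C. Duchi: Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity, SIAM J. Optimization 29 (2019) 2257–2290.

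[2] P. Bras: Convergence rates of Gibbs measures with degenerate minimum, Bernoulli 28 (2022) 2431–2458.

[3] A. S. Dalalyan: Theoretical guarantees for approximate sampling from smooth and log-concave densities, J. Roy. Statist. Soc., Ser. B 79 (2017) 651–676.

[4] D. Davis, D. Drusvyatskiy, L. Jiang: Asymptotic normality and optimality in nonsmooth stochastic approximation, Ann. Statist. 52 (2024) 1485–1508.

[5] J. C. Duchi, F. Ruan: Asymptotic optimality in stochastic optimization, Ann. Statist. 49 (2021) 21–48.

[6] V. Fabian: On asymptotic normality in stochastic approximation, Ann. Math. Statist. 39 (1968) 1327–1332.

[7] M. Hairer, J. C. Mattingly: Yet another look at Harris' ergodic theorem for Markov chains, in: Seminar on Stochastic Analysis, Random Fields and Applications VI, Progress in Probability 63, Birkhäuser (2011) 109–117.

[8] C.-R. Hwang: Laplace's method revisited: Weak convergence of probability measures, Ann. Probab. 8 (1980) 1177–1182.

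[9] P. Ievlev: Laplace asymptotics near stratified minimum sets, preprint, arXiv:2608.02626 (2026).

[10] T. G. Kurtz: Averaging for martingale problems and stochastic approximation, in: Applied Stochastic Analysis, Lecture Notes in Control and Information Sciences 177, Springer (1992) 186–209.

[11] C. Lemaréchal, F. Oustry, C. Sagastizábal: The $\mathcal U$-Lagrangian of a convex function, Trans. Amer. Math. Soc. 352 (2000) 711–729.

[12] A. S. Lewis: Active sets, nonsmoothness, and sensitivity, SIAM J. Optimization 13 (2002) 702–725.

[13] R. Mifflin, C. Sagastizábal: Proximal points are on the fast track, J. Convex Analysis 9 (2002) 563–579.

[14] R. Mifflin, C. Sagastizábal: Relating $\mathcal U$-Lagrangians to second-order epi-derivatives and proximal-tracks, J. Convex Analysis 12 (2005) 81–93.

[15] G. Ch. Pflug: Stochastic minimization with constant step-size: Asymptotic laws, SIAM J. Control Optimization 24 (1986) 655–666.

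[16] B. T. Polyak, A. B. Juditsky: Acceleration of stochastic approximation by averaging, SIAM J. Control Optimization 30 (1992) 838–855.

[17] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer (1998).

[18] P. Toulis, T. Horel, E. M. Airoldi: The proximal Robbins–Monro method, J. Roy. Statist. Soc., Ser. B 83 (2021) 188–212.

[19] Y. Zhang, D. Huo, Y. Chen, Q. Xie: Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA, preprint, arXiv:2404.06023 (2024).
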